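\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hc}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Information Rate of Turbulence:\\
Sharp Entropy Bounds for Generative Solvers of the Euler Equations}
\author{Claude}
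\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative solver turns an initial state and a supply of random bits into a trajectory. We determine how many bits it needs. Consider any ensemble of weak solutions of the incompressible Euler or Navier--Stokes equations on $\T^d$ whose mean velocity increments are $O(\ell^s)$ in $L^p$, for some $p>2$. Its path law can be sampled to Wasserstein accuracy $\eps$ with $C\eps^{-(d+1-s)/s}$ bits per unit time, uniformly in the horizon and the viscosity. For $p=2$ the same holds up to the square root of a logarithm. For every $d\ge2$ and $s<1/2$ we construct a stationary, homogeneous, energy-conserving statistical solution of Euler that requires this many bits at every small $\eps$. At the Kolmogorov exponent in three dimensions, the optimal rate is therefore $\eps^{-11}$, as predicted by turbulence phenomenology.

The upper bound also shows, without any regularity hypothesis, that three-dimensional Leray--Hopf ensembles can be sampled to Kolmogorov accuracy with $O(\mathrm{Re}^{11/4}\sqrt{\log\mathrm{Re}})$ bits per unit time. The lower bound rests on a short construction of compactly supported Euler flows that are locally constant outside a set of codimension almost one. These flows have almost $1/2$ of a derivative in $L^2$ and almost $1/3$ of a derivative in $L^3$, in every dimension $d\ge 2$.
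\end{abstract}

\section{Introduction}

A generative solver for a fluid equation receives a velocity field, draws some noise, and returns a possible future. It is judged by the distance between the law of its output and the law of the true flow. The noise stands in for whatever the unresolved scales, or the non-uniqueness of the equation, feed into the resolved scales. This paper asks how much of it is needed.

\paragraph{What the existing error analysis leaves open.}
Armegioiu \cite{Arm} analyzes generative solvers within the theory of statistical solutions of Lanthaler, Mishra and Par\'es-Pulido (LM) \cite{LMP}. Under a structure-function bound with exponent $s$, each step at resolution $K$ contributes an error $K^{-s}$, which later steps amplify by the exponential of an averaged strain. The reference dynamics in that rollout estimate is a flow map on classical solutions, so the estimate gives the noise no role. It does not say what a solver must supply when the ensemble is rough and no flow map exists.

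\paragraph{The predicted law.}
Phenomenology suggests an answer. If velocity increments at distance $\ell$ have size $\eps=\ell^s$, then accuracy $\eps$ requires following $\ell^{-d}$ eddies, each of which is renewed after a turnover time $\ell/\eps$. This gives
\begin{equation}\label{eq:law}
\eps\,\ell^{-d-1}=\eps^{-(d+1-s)/s}\quad\text{bits per unit time,}
\end{equation}
which is $\eps^{-11}$ for $d=3$ and $s=1/3$. The formula was obtained for synthetic self-affine fields in \cite{Abel}, within the $\eps$-entropy approach of Gaspard and Wang \cite{GW}; see also \cite[\S5.5]{BCFV}. We know of no earlier proof of either inequality in \eqref{eq:law} for solutions of the equations.

\paragraph{Why the count is not a proof.}
Small eddies are swept past a fixed grid in time $\ell$, so storing successive snapshots costs about $\ell^{-d-1}$ bits per unit time, or $\eps^{-12}$. To gain the missing factor, a solver must use the equation, and it then inherits the instabilities of the equation. A second-order structure function bounds the resolved strain only in mean square and the subgrid stress only in mean. This is too little for a Gr\"onwall argument. In the other direction, one needs exact solutions that make independent choices in a fixed proportion of all eddies, at all scales at once.

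\paragraph{Scope.}
Our results concern the information a solver needs, and we do not estimate the cost of training it. The upper bound holds for all $0<s\le1$ and all viscosities. Sharpness is proved for Euler and $s<1/2$. The extremal flows conserve total energy. We do not claim that they satisfy the local energy inequality or that they are inviscid limits.

\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=2.6em]
\item \textbf{An upper bound for all ensembles of weak solutions (Section~\ref{sec:upper}).}
A structure-function bound at the single scale $\ell$ implies the upper bound in \eqref{eq:law}, with no exponential factor (Theorem~\ref{thm:upper}). The solver is the Fourier--Galerkin scheme with sparse random corrections.

\item \textbf{A matching lower bound (Sections~\ref{sec:block}--\ref{sec:lower}).}
We construct a compactly supported Euler flow that is locally constant off a thin set (Theorem~\ref{thm:block}). Smaller copies can be inserted wherever it is constant, and the result is still an exact solution. Iterating with random orientations gives a stationary statistical solution for which \eqref{eq:law} holds in both directions (Theorem~\ref{thm:sharp}).

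\item \textbf{Consequences (Section~\ref{sec:app}).}
We obtain the $\eps^{-11}$ law, an unconditional $\mathrm{Re}^{11/4}\sqrt{\log \mathrm{Re}}$ bound for Leray--Hopf ensembles, and a lower bound for the latent dimension of Lipschitz generators.
\end{enumerate}

\subsection{Motivation and related work}

Generative models of turbulence are surveyed in \cite{BB}, and information production is measured numerically in \cite{BC}. The closest rigorous results are those of Ruelle \cite{Ruelle} and Lieb \cite{Lieb}. In three dimensions they bound the Kolmogorov--Sinai entropy of Navier--Stokes by $\nu^{-11/4}$ times the mean of the $5/4$ power of the local dissipation. They assume a differentiable flow, and the moment they use is not controlled by the energy inequality. We bound a different quantity, the entropy at finite accuracy, and need neither assumption.

Our solver is related to nudging in data assimilation \cite{AOT} and to state estimation over channels of limited capacity \cite{LibMit}. Each correction is a step of matching pursuit \cite{MZ}, and the subgrid stress is estimated as in Constantin--E--Titi \cite{CET}. The new point is to price each correction in proportion to the error energy it removes, so that the energy identity counts bits.

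The building block belongs to the tradition of Scheffer \cite{Sch} and De Lellis--Sz\'ekelyhidi \cite{DS}. Non-conservative flows with almost $1/3$ of a derivative in $L^\infty$ are due to Isett \cite{Isett}. On $\T^3$, flows with almost $1/2$ of a derivative in $L^2$ are due to Buckmaster--Masmoudi--Novack--Vicol \cite{BMNV}, and Novack--Vicol \cite{NV} obtained high integrability as well. We need compact support and local constancy in addition, so we give an independent construction. It follows the piecewise affine method of elasticity, where regularity is measured by counting interfaces \cite{RZZ}. The spline in Lemma~\ref{lem:spline} is suggested by Lasry--Lions regularization \cite{LL}.

\section{The framework: ensembles, structure functions, and $\eps$-entropy}

Let $D=\T^d=(\R/2\pi\Z)^d$ with $d\ge2$. Integrals and norms on $D$ refer to normalized Lebesgue measure. Write $L^2_\sigma$ for the divergence-free fields in $L^2(D;\R^d)$, and $\delta_yu=u(\cdot+y)-u$. Entropies are in bits.

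\subsection{Ensembles of weak solutions}

Fix $T>0$, a viscosity $\nu\ge0$, and a deterministic force $f\in L^1(0,T;L^2)$.

\begin{definition}[Ensemble]
A \emph{weak solution} is a weakly continuous curve $u:[0,T]\to L^2_\sigma$ such that
\[
\frac{\mathrm d}{\mathrm dt}\langle u,\varphi\rangle
=\int_D u\otimes u:\nabla\varphi+\nu\langle u,\Delta\varphi\rangle+\langle f,\varphi\rangle
\]
in distributions, for every smooth divergence-free $\varphi$. An \emph{ensemble} is a random weak solution with $\sup_t\|u(t)\|_2\le M$ almost surely, for some constant $M$.
\end{definition}

If $\nu=0$ and $f=0$, the laws $\mu_t$ of $u(t)$ form an LM statistical solution. Indeed, the product rule for $\prod_i\langle u,\varphi_i\rangle$ gives the correlation hierarchy, and the pairs $(u(t),u(t'))$ give the couplings required for time regularity.

For a random function $F(t,x)$, and for $p\ge 2$, set
\[
\av{F}=\frac1T\,\E\int_0^T\!\!\int_D F\dd x\dd t,
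\qquad
S_p(\ell)=\sup_{|y|\le\ell}\av{|\delta_yu|^p}^{1/p}.
\]

\subsection{Generative solvers and their cost}

\begin{definition}[$\eps$-entropy]\label{def:H}
A \emph{generative solver} reads $u(0)$, draws a discrete random variable $Z$ from a law that may depend on $u(0)$, and returns a path $\widehat u=G(u(0),Z)\in L^2((0,T)\times D)$, where $G$ is measurable. It is \emph{$\eps$-accurate} if $Z$ can be coupled with $u$, keeping its conditional law given $u(0)$, so that
\[
\av{|u-\widehat u|^2}\le\eps^2 .
\]
The \emph{$\eps$-entropy} $\Hc_\eps(u;T)$ is the infimum of $H(Z\mid u(0))$ over all $\eps$-accurate solvers.
\end{definition}

\begin{remark}[Interpretation]
Accuracy is measured by the $W_2$ distance between the true and generated path laws given the initial state, in mean square over that state. It implies $d_T(\mu,\widehat\mu)=\int_0^TW_1(\mu_t,\widehat\mu_t)\dd t\le T\eps$ for the LM metric. By the theorem of Knuth and Yao \cite{KY}, the least expected number of fair coin tosses needed to sample a discrete law of entropy $H$ lies in $[H,H+2]$. So $\Hc_\eps$ is, to within two, the number of random bits that an optimal solver consumes.
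\end{remark}

\section{Upper bound: a Galerkin solver with sparse corrections}\label{sec:upper}

In this section $C,c,C_1,C_2$ depend only on $d$.

\begin{theorem}[Entropy bound from one structure function at one scale]\label{thm:upper}
Let $u$ be an ensemble, and suppose that $S_p(\ell)\le\eps$ for some $\eps>0$, $2\le p<\infty$ and $0<\ell\le1$. Then
\[
\Hc_{C\eps}(u;T)\le C\Lambda\,T\,\eps\,\ell^{-d-1},
\qquad
\Lambda=\begin{cases}\sqrt{p/(p-2)},&p>2,\\[2pt] \sqrt{\log\big(e+M/(\eps\ell)\big)},&p=2.\end{cases}
\]
The solver reads and outputs only Fourier modes with $|k|\le1/\ell$.
\end{theorem}

If $M\le\eps$, the zero solver suffices. We therefore assume $M>\eps$.

\subsection{The filtered equation}

Let $X$ be the space of real divergence-free trigonometric polynomials with frequencies $|k|\le1/\ell$. Let $\Pi$ be the orthogonal projection onto $X$, and put $N=\#\{k\in\Z^d:|k|\le1/\ell\}\le C\ell^{-d}$. Fix a real even Schwartz function $\kappa$ with integral one and with Fourier transform supported in the unit ball. Set
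\[
\bar u(x)=\int_{\R^d}\kappa(y)\,u(x+\ell y)\dd y,\qquad R=\overline{u\otimes u}-\bar u\otimes\bar u .
\]
Then $\bar u(t)\in X$ and
\begin{equation}\label{eq:filtered}
\partial_t\bar u=\Pi\big[-\divg(\bar u\otimes\bar u+R)+\nu\Delta\bar u+\bar f\,\big].
\end{equation}

\begin{lemma}[Mean strain and mean stress]\label{lem:strain}
The functions $\sigma=\ell|\nabla\bar u|/\eps$ and $\rho=|R|/\eps^2$ satisfy
\[
\av{\sigma^2}\le C,\qquad \av{\rho\sqrt{\log(e+\rho)}}\le C\Lambda .
\]
Moreover $\av{|u-\bar u|^2}\le C\eps^2$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\av{|\delta_{\ell y}u|^p}^{1/p}\le(1+|y|)\eps$. We have
\begin{gather*}
\bar u-u=\int\kappa\,\delta_{\ell y}u\dd y,\qquad
\partial_i\bar u=-\frac1\ell\int\partial_i\kappa\;\delta_{\ell y}u\dd y,\\
R=\int\kappa\,\delta_{\ell y}u\otimes\delta_{\ell y}u\dd y-(\bar u-u)\otimes(\bar u-u).
\end{gather*}
Minkowski's inequality gives the bounds on $\sigma$ and $u-\bar u$, and also $\av{\rho^{p/2}}^{2/p}\le C$.

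If $p>2$, put $a=(p-2)/p$. Since $\log z\le z^a/a$, we have $\rho\sqrt{\log(e+\rho)}\le\Lambda(e+\rho)^{1+a/2}$. As $1+a/2\le\min\{p/2,3/2\}$, the claim follows. If $p=2$, use $\av\rho\le C$ and the pointwise bound $\rho\le CM^2\eps^{-2}\ell^{-d}\le C(M/(\eps\ell))^d$.
\end{proof}

\subsection{The solver}

For each $x\in D$ consider the $2d(d+1)$ linear functionals
\[
w\mapsto\pm w_i(x),\qquad w\mapsto\pm\ell\,\partial_kw_i(x)\qquad(1\le i,k\le d)
\]
on $X$. By Cauchy--Schwarz in Fourier space, each has the form $\langle w,g\rangle$ with $g\in X$ and $\|g\|_2^2\le N$. We call such a $g$ a \emph{probe}. Let $\mathsf p$ be the law of the probe when $x$ and the functional are chosen uniformly.

A \emph{timetable} is a finite list $(t_i,g_i,j_i)$ of increasing times, probes and positive integer levels. Given a timetable and bits $Z=(Z_i)$, define $v(t)\in X$ as follows. Start from $v(0)=\bar u(0)$. Between the times $t_i$ solve the Galerkin system
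\[
\partial_tv=\Pi\big[-\divg(v\otimes v)+\nu\Delta v+\bar f\,\big],
\]
which has global solutions by its energy inequality. At time $t_i$ set
\begin{equation}\label{eq:kick}
v(t_i)=v(t_i-)+Z_i\,\frac{j_i\eps}{N}\,g_i .
\end{equation}
To couple the bits with the ensemble, put $w=\bar u-v$ and choose
\begin{equation}\label{eq:bits}
Z_i=1\quad\Longleftrightarrow\quad\langle w(t_i-),g_i\rangle\ge j_i\eps .
\end{equation}
The solver does not see the future of $u$. It draws $Z$ from the conditional law, given $\bar u(0)$, of the bits \eqref{eq:bits} if only the resolved initial state is supplied, and from their conditional law given $u(0)$ in the setting of Definition~\ref{def:H}. In either case the bits can be drawn one at a time, in chronological order, and the output $\widehat u=v$ is a function of $\bar u(0)$ and $Z$. The last sentence of Theorem~\ref{thm:upper} refers to this output map.

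\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: the energy of the error.}
Define
\[
m(t,x)=\eps^{-1}\max_{i,k}\big\{|w_i(t,x)|,\ \ell|\partial_kw_i(t,x)|\big\}.
\]
Between corrections, \eqref{eq:filtered} and $\langle v\cdot\nabla w,w\rangle=0$ give
\begin{equation}\label{eq:growth}
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_2^2
=-\langle w\cdot\nabla\bar u,w\rangle+\int_DR:\nabla w-\nu\|\nabla w\|_2^2
\le C\frac{\eps^3}{\ell}\int_D(\sigma m^2+\rho m).
\end{equation}
By \eqref{eq:kick}, \eqref{eq:bits} and $\|g_i\|_2^2\le N$, a correction with $Z_i=1$ lowers $\|w\|_2^2$ by at least $j_i^2\eps^2/N$. Since $w(0)=0$,
\begin{equation}\label{eq:budget}
\sum_iZ_ij_i^2\le CN\frac\eps\ell\int_0^T\!\!\int_D(\sigma m^2+\rho m).
\end{equation}
Also, $\nabla\bar u$ and $R$ are bounded in terms of $M$ and $\ell$, and $X$ is finite dimensional. Gr\"onwall's inequality therefore gives $m\le J$ for a deterministic integer $J$ that does not depend on the timetable. The size of $J$ will not matter.

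\smallskip\noindent\textbf{Step 2: a random timetable.}
Put $\gamma=\Lambda\eps/\ell$. Independently of $u$, let the entries of level $j=1,\dots,J$ be independent Poisson processes of intensity
\[
\gamma N\,2^{j^2}\dd t\;\mathsf p(\mathrm dg)\qquad\text{on }[0,T]\times X .
\]
Consider the finite quantities
\[
\mathsf D=\frac1{\gamma NT}\,\E\sum_iZ_ij_i^2,\qquad \mathsf G=\av{2^{m^2/4}},
\]
where expectations now include the timetable. Given $u$, the process $w(t-)$ is predictable. The compensation formula for Poisson processes gives
\[
\mathsf D=\frac1T\,\E\int_0^T\sum_{j=1}^Jj^22^{j^2}\,\mathsf p\{g:\langle w(t),g\rangle\ge j\eps\}\dd t .
\]
Wherever $m(t,x)\ge1$, at least one probe at $x$ passes the threshold of level $j=\lfloor m\rfloor\ge m/2$. Hence
\begin{equation}\label{eq:GD}
\mathsf G\le2+C_1\mathsf D .
\end{equation}

\smallskip\noindent\textbf{Step 3: closing the estimate.}
For every $\delta>0$ and all $\sigma,\rho,m\ge0$,
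\begin{equation}\label{eq:young}
\sigma m^2+\rho m\le\delta\,2^{m^2/4}+C_\delta\big(1+\sigma^2+\rho\sqrt{\log(e+\rho)}\big).
\end{equation}
To see this, use $\sigma m^2\le\sigma^2+m^4$, note that either $\rho\le2^{m^2/8}$ or $m\le\sqrt{8\log_2\rho}$, and bound $m^4+m2^{m^2/8}$ by $\delta2^{m^2/4}+C_\delta$.

Insert \eqref{eq:young} in \eqref{eq:budget} and apply Lemma~\ref{lem:strain}. As $\Lambda\ge1$, we get $\mathsf D\le C_2\delta\,\mathsf G+CC_\delta$. With $\delta=1/(2C_1C_2)$, this and \eqref{eq:GD} yield $\mathsf D+\mathsf G\le C$. In particular
\begin{equation}\label{eq:err}
\av{|u-v|^2}\le2\av{|u-\bar u|^2}+2d\eps^2\av{m^2}\le C\eps^2 .
\end{equation}

\smallskip\noindent\textbf{Step 4: counting bits.}
Fix the timetable. The entropy of $Z$ is at most its cross-entropy with respect to independent bits that equal one with probabilities $4^{-j_i^2}$. Since $-\log_2(1-z)\le2z$ for $0\le z\le1/4$,
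\[
H(Z)\le2\sum_i\big(j_i^2\,\mathbb P(Z_i=1)+4^{-j_i^2}\big).
\]
The average of the right side over timetables is at most
\[
2\gamma NT\Big(\mathsf D+\sum_{j\ge1}2^{-j^2}\Big)\le C\Lambda T\eps\ell^{-d-1}.
\]
By Markov's inequality, some timetable satisfies both this bound and \eqref{eq:err} with the constants tripled. Since $H(Z\mid u(0))\le H(Z)$, the theorem follows.
\end{proof}

\section{A building block: Euler flows that are constant off a thin set}\label{sec:block}

In this section and the next we work on $\R\times\R^d$ with Lebesgue measure, and $\nu=0$, $f=0$. A divergence-free field $U$ with bounded spatial support is called a \emph{solution} if
\[
\iint U\cdot\partial_t\varphi+U\otimes U:\nabla\varphi=0
\]
for every smooth divergence-free $\varphi$ with compact support in time. No spatial decay of $\varphi$ is required, so a solution that fits in a period cell defines a solution on the torus.

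\begin{theorem}[Locally constant Euler flows]\label{thm:block}
Let $d\ge2$, $2<q<\infty$ and $0<\delta\le1/2$. There are a nonzero solution $U$ with compact support in space and time, a compact set $\Sigma\subset\R\times\R^d$, and a constant $C_U$ such that:
\begin{enumerate}[label=(\roman*)]
\item $U$ is locally constant on the complement of $\Sigma$;
\item $|\{x:\dist((t,x),\Sigma)\le r\}|\le C_Ur^{1-\delta}$ for all $t$ and $0<r\le1$;
\item $\|U(t)\|_q\le C_U$ for all $t$.
\end{enumerate}
\end{theorem}

Increments of $U$ over a space-time distance $r$ vanish outside the set in (ii). By H\"older's inequality, for $1\le p<q$ we therefore have $U\in C(\R;L^p)$ and
\begin{equation}\label{eq:Ureg}
\|\delta_yU(t)\|_p\le C\min\{1,|y|\}^{\sigma},\qquad \sigma=(1-\delta)\Big(\frac1p-\frac1q\Big).
\end{equation}
In the same way the energy is H\"older continuous:
\begin{equation}\label{eq:ereg}
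\eta(t):=\|U(t)\|_2^2\in C^\alpha(\R),\qquad \alpha=(1-\delta)\Big(1-\frac2q\Big).
\end{equation}
The exponents $\sigma$ and $\alpha$ can be made arbitrarily close to $1/p$ and $1$.

The proof replaces a constant Reynolds stress by a fine shear flow, which is an exact solution except in a boundary layer. We make the boundary layer exactly piecewise constant. The step can then be repeated inside it with no transport error. In the rest of this section $C$ depends only on $d$.

\subsection{A piecewise quadratic partition of a plane wave}

Let $B$ be the quadratic B-spline. It is $C^1$, supported in $[0,3]$, and $B''=1,-2,1$ on $(0,1),(1,2),(2,3)$. Write points of $\R^{d+1}$ as $z=(z_0,\dots,z_d)$.

\begin{lemma}[Spline]\label{lem:spline}
There is $\psi\in C^1(\R^{d+1})$, supported in $[0,3]^{d+1}$, such that
\[
\sum_{k\in\Z^d\times\{0\}}\psi(z-k)=B(z_d).
\]
It is a polynomial of degree at most two on each component of the complement of finitely many hyperplanes with rational coefficients.
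\end{lemma}

\begin{proof}
Put $\lambda_i=z_i$ for $0\le i\le d$ and $\lambda_{d+1}=3-z_d$. Where all $\lambda_i$ are positive, define
\[
\Phi(z)=\max_{0\le r\le3/2}\Big\{\frac{r^2}3-\sum_i(r-\lambda_i)_+^2\Big\}.
\]
Set $\Phi=0$ elsewhere. The $r$-derivative of the expression in braces is $2\big(r/3-\max_I\sum_{i\in I}(r-\lambda_i)\big)$, where $I$ runs over all sets of indices. So the maximizer is unique and equals
\[
r(z)=\min\Big\{\frac32,\ \min_{I\ne\emptyset}\frac{\sum_{i\in I}\lambda_i}{|I|-1/3}\Big\}.
\]
This function is continuous and piecewise affine with rational coefficients, so $\Phi$ is piecewise quadratic. Uniqueness of the maximizer implies that $\Phi$ is $C^1$ where all $\lambda_i>0$, with $\nabla\Phi=2\sum_i(r(z)-\lambda_i)_+\nabla\lambda_i$. Since $r(z)\le\frac32\min_i\lambda_i$, both $\Phi$ and $\nabla\Phi$ vanish at the boundary of that region. Thus $\Phi\in C^1(\R^{d+1})$.

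For $i<d$, the function $\Phi$ vanishes when $z_i\le0$ and does not depend on $z_i$ when $z_i\ge3/2$. Suppose $z_i\ge3/2$ for all $i<d$. Then $\Phi=z_d^2/2$ for $0\le z_d\le1$, $\Phi=\frac34-(z_d-\frac32)^2$ for $1\le z_d\le2$, and $\Phi$ is symmetric about $z_d=3/2$. That is, $\Phi=B(z_d)$.

Obtain $\psi$ by applying to $\Phi$ the unit backward difference in each of $z_0,\dots,z_{d-1}$. It has the stated support, and the sum of its translates telescopes to $B(z_d)$.
\end{proof}

Let $g$ be a mean-zero function of integer period that equals $g_{(j)}$ on $(j,j+1)$. There is a periodic sequence $b$ with $b_j-2b_{j-1}+b_{j-2}=g_{(j)}$. For a bounded open set $P\subset\R^{d+1}$, define
\begin{equation}\label{eq:pot}
\phi[g,P](z)=\sum_{k\in\Z^{d+1}:\ k+[0,3]^{d+1}\subset P}b_{k_d}\,\psi(z-k).
\end{equation}
This function is $C^1$, piecewise quadratic, and compactly supported in $P$. Call a unit grid cube $j+[0,1]^{d+1}$ \emph{interior} if its enlargement $j+[-3,4]^{d+1}$ lies in $P$. On an interior cube no term is missing from the sum. There $\phi[g,P]$ depends only on $z_d$, and its second derivative is $g(z_d)$.

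Fix a finite family $\mathcal F$ of rational hyperplanes, including the faces of the unit cube, that cuts this cube into pieces on which every integer translate of $\psi$ is a polynomial. We cut each grid cube by the corresponding translate of $\mathcal F$.

\subsection{The replacement step}

An \emph{$(h,A)$-cell} is a nonempty open subset $P$ of a cylinder $\{A|t-t_0|\le h,\ |x-x_0|\le h\}$, together with a finite list of hyperplanes whose union contains $\partial P$. Each hyperplane must have the form
\[
\{n\cdot x=\beta t+\beta'\},\qquad |n|=1,\quad|\beta|\le A .
\]
We call these the \emph{faces} of $P$ and write $F(P)\ge1$ for their number. A \emph{state} is a pair $(v,R)$ of a vector and a symmetric matrix. It is \emph{$A$-bounded} if $|v|\le A$ and $|R|\le A^2$ in operator norm. It is \emph{active} if $R$ is not a multiple of the identity.

\begin{lemma}[Replacement]\label{lem:replace}
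There is $C_*=C_*(d)\ge1$ with the following property. Let $P$ be an $(h,A)$-cell, $(v,R)$ an $A$-bounded state, and $0<\theta<1$. Then there are a vector field $w$ of integral zero and a symmetric matrix field $\Xi$, both compactly supported in $P$, with
\begin{equation}\label{eq:linear}
(\partial_t+v\cdot\nabla)w+\divg\Xi=0,\qquad\divg w=0 .
\end{equation}
Moreover $P$ is divided, up to their boundaries, into finitely many disjoint $(\theta h,C_*A)$-cells $P'$, on each of which
\[
(v',R')=(v+w,\ R+\Xi-w\otimes w)
\]
is a constant $C_*A$-bounded state. For the cells $P'$ that meet any given time interval of length at most $\theta h/A$,
\begin{equation}\label{eq:count}
\sum_{\text{all }P'}F(P')\le C\theta^{-d}F(P),\qquad
\sum_{\text{active }P'}F(P')\le C\theta^{-(d-1)}F(P).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: coordinates and profiles.}
Rotate space so that
\[
R=\pi I+\sum_{i=1}^{d-1}c_i^2\,e_i\otimes e_i,\qquad 0\le c_i\le\sqrt2A,
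\]
where $\pi$ is the least eigenvalue. Let $\ell=\theta h/C'$, with $C'=C'(d)$ chosen in Step 3, and put
\[
\tau=\frac{At}\ell,\qquad y=\frac{x-vt}\ell,\qquad z=(\tau+\sqrt2\,y_1,\ y_1,\dots,y_d).
\]
For $1\le i<d$, let $g_i$ have period $2(d-1)$ and equal $\sqrt{d-1}$ on $(2i-2,2i-1)$, $-\sqrt{d-1}$ on $(2i-1,2i)$, and zero on the rest of the period. The functions $g_i$ and $g_i^2-1$ have mean zero, and $g_ig_j=0$ for $i\ne j$. Using \eqref{eq:pot} in the coordinates $z$, set $\phi_i=\phi[g_i,P]$ and $\chi_i=\phi[g_i^2-1,P]$.

\smallskip\noindent\textbf{Step 2: the fields.}
In this step derivatives refer to $(\tau,y)$. Write $E_i=e_i\otimes e_d+e_d\otimes e_i$, and define
\begin{align*}
w&=\sum_{i<d}c_i\big(\partial_d^2\phi_i\,e_i-\partial_i\partial_d\phi_i\,e_d\big),\qquad
\Theta=\sum_{i<d}c_i\big(\partial_d\phi_i\,E_i-2\partial_i\phi_i\,e_d\otimes e_d\big),\\
\Xi&=-A\,\partial_\tau\Theta+\sum_{i<d}c_i^2\big(\partial_d^2\chi_i\,e_i\otimes e_i-\partial_i\partial_d\chi_i\,E_i+\partial_i^2\chi_i\,e_d\otimes e_d\big).
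\end{align*}
Then $\divg_yw=0$ and $w=\divg_y\Theta$, and the last sum has zero divergence. This gives \eqref{eq:linear} and $\iint w=0$. The potentials are $C^1$ and piecewise quadratic, so their distributional second derivatives are piecewise constant functions. They are bounded by $C$. Hence $|w|\le CA$ and $|\Xi|\le CA^2$.

On an interior cube,
\[
w=\sum_{i<d}c_ig_i(y_d)\,e_i,\qquad \Xi=\sum_{i<d}c_i^2\big(g_i(y_d)^2-1\big)\,e_i\otimes e_i .
\]
Thus $R'=\pi I$ there, and the new state is inactive.

\smallskip\noindent\textbf{Step 3: the cells.}
The cells $P'$ are the nonempty intersections of $P$ with the pieces of the grid cubes. As faces of $P'$ we list the translate of $\mathcal F$ for its cube, together with those faces of $P$ that meet the closed cube.

A nonzero rational linear form in $z$ has a nonzero $y$-gradient, because $\sqrt2$ is irrational. Since $\mathcal F$ is finite, the new faces therefore move with speed at most $|v|+CA$. Choose $C_*$ so that these speeds are at most $C_*A$ and the new states are $C_*A$-bounded. This choice does not involve $C'$.

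In the variables $(At/\ell,x/\ell)$, a grid cube has volume one and diameter at most $C$, because $|v|\le A$. So for $C'$ large, each $P'$ is a $(\theta h,C_*A)$-cell.

\smallskip\noindent\textbf{Step 4: counting.}
In the same variables, the cubes that meet $P$ during the given time interval lie in the product of an interval of length $C$ and a ball of radius $C/\theta$. Comparing volumes, there are at most $C\theta^{-d}$ of them. A face of $P$ has speed at most one in these variables. So at most $C\theta^{-(d-1)}$ of these cubes have an enlargement that meets a given face.

A cube that meets $P$ and is not interior has an enlargement that meets $\partial P$, and hence a face of $P$. Each cube contains at most $C$ cells, and each cell has at most $C$ new faces. Each old face is listed at most $C\theta^{-(d-1)}$ times. These bounds give \eqref{eq:count}.
\end{proof}

\subsection{Iteration}

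\begin{proof}[Proof of Theorem~\ref{thm:block}]
\textbf{Step 1: the sequence.}
We construct piecewise constant pairs $(u_n,R_n)$, supported in a fixed compact set, with
\begin{equation}\label{eq:sub}
\partial_tu_n+\divg(u_n\otimes u_n+R_n)=0,\qquad\divg u_n=0 .
\end{equation}
To start, use the formulas for $w$ and $\Xi$ above with $v=0$, $A=\ell=c_1=1$, $\phi_1=\psi$, and all other potentials zero. Put $u_0=w\ne0$ and $R_0=\Xi-w\otimes w$. This pair is constant and $A_0$-bounded on finitely many $(h_0,A_0)$-cells, and zero elsewhere. Here $h_0$ and $A_0\ge1$ depend only on $d$. These cells form generation zero.

Fix a small $\theta$, and set $h_n=\theta^nh_0$ and $A_n=C_*^nA_0$. Obtain $(u_{n+1},R_{n+1})$ and the cells of generation $n+1$ by applying Lemma~\ref{lem:replace} in every active cell of generation $n$. Equation \eqref{eq:sub} persists, by \eqref{eq:linear} and the identity $\divg(v\otimes w+w\otimes v)=v\cdot\nabla w$.

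By induction from \eqref{eq:count}, the cells of generation $n$ that meet a time interval of length $h_n/A_n$ satisfy
\begin{equation}\label{eq:countn}
\sum_{\text{active }P}F(P)\le C^{n+1}\theta^{-n(d-1)},\qquad
\sum_{\text{all }P}F(P)\le C^{n+1}\theta^{-n(d-1)-1}.
\end{equation}
The constant $C$ does not depend on $\theta$.

\smallskip\noindent\textbf{Step 2: the limit.}
By \eqref{eq:countn}, the active cells of generation $n$ occupy measure at most $C^{n+1}\theta^n$ at each time. They carry both $u_{n+1}-u_n$ and the trace-free part $\mathring R_n$ of $R_n$. Hence
\[
\sup_t\|u_{n+1}(t)-u_n(t)\|_q\le C^{n+1}\theta^{n/q},\qquad
\sup_t\|\mathring R_n(t)\|_1\le C^{n+1}\theta^n .
\]
For small $\theta$, the sequence $u_n$ converges in $L^q$, uniformly in time, to a solution $U$. This proves (iii). Each correction has integral zero on a cell where $u_n$ is constant. Therefore $\iint|u_{n+1}|^2\ge\iint|u_n|^2$, and $U\ne0$.

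\smallskip\noindent\textbf{Step 3: the singular set.}
Let $\Sigma_n$ be the union of the boundaries of all cells of generation at most $n$ and the closures of the active cells of generation $n$. These compact sets decrease, and $U=u_n$ is locally constant off $\Sigma_n$. So (i) holds with $\Sigma=\bigcap_n\Sigma_n$.

It suffices to prove (ii) for small $r$. Let $n$ be the largest integer with $2r\le h_n/A_n$. For a cell $P$ of generation $k\le n$, the $r$-neighborhood of $\partial P$ has time slices of measure at most $CF(P)A_krh_k^{d-1}$. For a cell of generation $n$, the $r$-neighborhood of the whole cell has slices of measure at most $Ch_n^d$. Only cells meeting the interval $[t-r,t+r]$ contribute at time $t$. Using \eqref{eq:countn} and $h_n<2rA_{n+1}/\theta$, we obtain
\[
|\{x:\dist((t,x),\Sigma_n)<r\}|\le C^{n+1}r/\theta .
\]
Finally $\theta^n\ge r/h_0$. If $\theta$ is so small that $C\le\theta^{-\delta}$, then $C^n\le(h_0/r)^\delta$, and (ii) follows.
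\end{proof}

\section{A random cascade of exact solutions}\label{sec:cascade}

Fix exponents
\begin{equation}\label{eq:sp}
0<s<\frac12,\qquad 2<p<\min\Big\{\frac1s,\frac2{1-s}\Big\}.
\end{equation}
Choose $\beta$ with $ps<\beta<\min\{1,2s/(1-s)\}$. Take $U$ from Theorem~\ref{thm:block} with $\sigma>s$ in \eqref{eq:Ureg} and $\alpha>\beta$ in \eqref{eq:ereg}. After a space-time dilation and a translation, $U$ is supported in the half $\{x_1>0\}$ of
\[
Q_*=(0,1)\times(-\tfrac12,\tfrac12)^d .
\]
Put $\bar\eta=\int\eta\dd t>0$. From now on constants may depend on all these choices. We will use twice that, for functions $f_i$ with disjoint supports,
\begin{equation}\label{eq:disjoint}
\Big\|\delta_y\sum_if_i\Big\|_p^p\le2^{p-1}\sum_i\|\delta_yf_i\|_p^p,
\end{equation}
since at most two of the increments are nonzero at any point.

\subsection{Nested eddies}

Let $L$ be a large power of two, and define lengths, lifetimes and amplitudes by
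\[
\ell_n=L^{-n},\qquad\tau_n=2^{-\lfloor n(1-s)\log_2L\rfloor},\qquad a_n=\ell_n/\tau_n .
\]
Thus $\ell_n^{1-s}\le\tau_n\le2\ell_n^{1-s}$ and $\frac12\ell_n^s\le a_n\le\ell_n^s$. A \emph{box of generation $n$} with velocity $v_Q$ is a set
\[
Q=\big\{(t,x):\ 0<t-t_Q<\tau_n,\ \ |x-x_Q-v_Q(t-t_Q)|_\infty<\ell_n/2\big\}.
\]
Given a sign $b_Q=\pm1$, define its chart $\Gamma_Q:Q\to Q_*$ and its eddy $w_Q$ by
\[
\Gamma_Q(t,x)=\Big(\frac{t-t_Q}{\tau_n},\ b_Q\,\frac{x-x_Q-v_Q(t-t_Q)}{\ell_n}\Big),\qquad
w_Q=b_Q\,a_n\,U\circ\Gamma_Q ,
\]
with $w_Q=0$ outside $Q$. The Euler equations are invariant under scaling, reflection and Galilean boosts. Therefore \emph{adding $w_Q$ to a solution that equals $v_Q$ on $Q$ gives another solution}.

We now define the children of a box $Q$ of generation $m$. Let $O$ be a component of $Q_*\setminus\Sigma$, and let $v_O$ be the value of $U$ on it. For $n>m$, tile space-time by the standard grid with steps $\tau_n/\tau_m$ and $\ell_n/\ell_m$ in the coordinates $(t,x-v_Ot)$. These tilings are nested. Among all their open tiles that lie in $O$, select the maximal ones. Do this for every $O$. The \emph{children} of $Q$ are the preimages of the selected tiles under $\Gamma_Q$. A tile of the $n$th tiling gives a box of generation $n$ with velocity $v_Q+b_Qa_mv_O$, which is the value of $v_Q+w_Q$ on that box.

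Start from $Q_*$, with generation zero and velocity zero, and form all descendants. Any two boxes are nested or disjoint. The family tree, the generations and the times $t_Q$ do not depend on the signs. The position and velocity of a box depend only on the signs of its strict ancestors. Let $W_n$ be the sum of $w_Q$ over the boxes of generation $n$, and let $W=\sum_nW_n$.

\begin{proposition}[The cascade]\label{prop:cascade}
If $L$ is large enough, then for every choice of signs:
\begin{enumerate}[label=(\roman*)]
\item $W\in C(\R;L^p)$ is a solution that vanishes outside $Q_*$, and $\|\delta_yW(t)\|_p\le C|y|^s$;
\item the energy $\|W(t)\|_2^2$ is $\beta$-H\"older and does not depend on the signs;
\item for every $n$, the boxes of generation $n$ have total volume at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: regularity.}
On a box $Q$ of generation $n$ we have $\sum_{k<n}W_k=v_Q$. By induction, all partial sums are solutions. At each time there are at most $\ell_n^{-d}$ boxes of generation $n$. So \eqref{eq:Ureg} and \eqref{eq:disjoint} give
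\[
\|W_n(t)\|_p\le Ca_n,\qquad\|\delta_yW_n(t)\|_p\le Ca_n\min\{1,|y|/\ell_n\}^\sigma .
\]
Since $0<s<\sigma$, summing over $n$ proves (i).

\smallskip\noindent\textbf{Step 2: energy.}
Each $w_Q(t)$ is divergence free with compact support, so it has integral zero. The eddies of its ancestors are constant on $Q$. Distinct eddies are therefore orthogonal at every time, and
\[
\|W(t)\|_2^2=\sum_n\ \sum_{Q\text{ of generation }n}a_n^2\ell_n^d\,\eta\big((t-t_Q)/\tau_n\big).
\]
The $n$th term has $C^\beta$ norm at most $Ca_n^2\tau_n^{-\beta}$. This is summable because $\beta(1-s)<2s$, which proves (ii).

\smallskip\noindent\textbf{Step 3: volume.}
Let $Q$ have generation $m<n$, and put $r=\tau_n/\tau_m$. Consider, in the chart of $Q$, a point that lies in no child of generation at most $n$. Apart from a null set, its tile in the $n$th tiling meets $\Sigma\cup\partial Q_*$. That tile has diameter at most $C(1+|U|)r$, where $U$ is evaluated at the point.

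So either $|U|>r^{-1/2}$ at the point, or the point lies within $Cr^{1/2}$ of $\Sigma\cup\partial Q_*$. By Theorem~\ref{thm:block}(ii) and (iii), such points form a fraction at most $Cr^{1/4}$ of $Q$, with $C$ independent of $L$.

A point of $Q_*$ that lies in no box of generation $n$ is of this kind for the last box of smaller generation that contains it. These points therefore have volume at most $\sum_{m<n}C(\tau_n/\tau_m)^{1/4}$, which is less than $1/2$ for large $L$.
\end{proof}

\subsection{Making the energy constant}

The energy of the cascade varies in time. We compensate for this with a deterministic solution supported elsewhere.

\begin{lemma}[Compensating flow]\label{lem:ballast}
Let $E:\R\to\R$ be $1$-periodic and $\beta$-H\"older. There is a $1$-periodic solution $V\in C(\R;L^p)$ with bounded spatial support such that $\|\delta_yV(t)\|_p\le C|y|^s$ and $\|V(t)\|_2^2+E(t)$ is constant.
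\end{lemma}

\begin{proof}
Write $[\,\cdot\,]_\beta$ for the H\"older seminorm. Choose $\vartheta$ with $1/\vartheta\in\mathbb N$ and $4\vartheta^{\beta-ps}<1$. Let $r_n=r_0\vartheta^n$, where $1/r_0$ is a large integer chosen below. Set
\[
K_n=4^nK,\qquad\kappa_n=K_n(r_n/\vartheta)^\beta .
\]
We construct $1$-periodic remainders $g_n$ with
\begin{equation}\label{eq:rem}
g_0=-E,\qquad[g_n]_\beta\le K_n,\qquad\|g_n\|_\infty\le\kappa_n .
\end{equation}
Once $r_0$ is fixed, we take $K\ge1$ so large that \eqref{eq:rem} holds for $n=0$.

\smallskip\noindent\textbf{Step 1: one layer.}
Given $g_n$, put $r=r_n$ and $\varrho=g_n+\kappa_n\in[0,2\kappa_n]$. At each time $t_i=ir^2$, $i\in\Z$, launch $\lfloor\varrho(t_i)r^{1-d}/\bar\eta\rfloor$ copies of $U((t-t_i)/r,\ \cdot/r)$, in disjoint cubes of side $r$. A copy lives for time $r$, so launches with the same index modulo $1/r$ can use the same cubes.

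This defines a $1$-periodic solution $V_n$ that occupies fixed cubes of total volume at most $2\kappa_n/\bar\eta$. Its energy is
\[
E_n(t)=\sum_i\lfloor\varrho(t_i)r^{1-d}/\bar\eta\rfloor\,r^d\,\eta\big((t-t_i)/r\big).
\]

\smallskip\noindent\textbf{Step 2: the next remainder.}
Let $\eta_r=\eta(\cdot/r)/(r\bar\eta)$, a probability density on $[0,r]$. Up to rounding, $E_n$ is a Riemann sum of mesh $r^2$ for $\varrho*\eta_r$. With $\omega=\min\{\beta,1-\beta\}$, the difference $\Delta_n=E_n-\varrho*\eta_r$ satisfies
\begin{align*}
\|\Delta_n\|_\infty&\le C\big(r^{d-1}+\kappa_nr^\alpha+K_nr^{2\beta}\big)\le C\vartheta^{-1}K_nr^{\beta+\omega},\\
[\Delta_n]_\alpha&\le C\kappa_nr^{-\alpha}\le C\vartheta^{-1}K_nr^{\beta-\alpha}.
\end{align*}
Interpolation gives $[\Delta_n]_\beta\le C\vartheta^{-1}K_nr^{\omega(1-\beta/\alpha)}$. Here $C$ does not depend on $n$, $r_0$ or $K$. For small $r_0$ we thus have $\|\Delta_n\|_\infty\le K_nr^\beta$ and $[\Delta_n]_\beta\le K_n$. Define
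\[
g_{n+1}=\varrho-E_n=g_n-g_n*\eta_r-\Delta_n .
\]
Then $[g_{n+1}]_\beta\le3K_n$ and $\|g_{n+1}\|_\infty\le2K_nr_n^\beta$, so \eqref{eq:rem} holds for $n+1$.

\smallskip\noindent\textbf{Step 3: summation.}
The cubes of all layers have nested grid sizes and finite total volume. They can therefore be placed disjointly in a bounded set, largest first. Let $V=\sum_nV_n$. By telescoping,
\[
\|V(t)\|_2^2=\sum_nE_n(t)=-E(t)+\sum_n\kappa_n .
\]
Finally $\|V_n(t)\|_p\le C\kappa_n^{1/p}$, and \eqref{eq:disjoint} gives $\|\delta_yV_n(t)\|_p\le C\kappa_n^{1/p}r_n^{-s}|y|^s$. Both bounds are summable by the choice of $\vartheta$.
\end{proof}

\section{Lower bound: a stationary statistical solution of maximal rate}\label{sec:lower}

\begin{theorem}[Sharpness at every small accuracy]\label{thm:sharp}
Let $d\ge2$ and let $s,p$ satisfy \eqref{eq:sp}. There is a random weak solution $u\in C(\R;L^p(D))$ of the unforced Euler equations, and there are constants $c,C,\eps_0>0$, such that:
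\begin{enumerate}[label=(\roman*)]
\item the law of $u$ is invariant under translations of space and time;
\item $\|u(t)\|_2$ is a constant, independent of the time and of the sample;
\item every sample satisfies $\|\delta_yu(t)\|_p\le C|y|^s$ for all $t$ and $y$;
\item for all $T\ge2$ and $0<\eps\le\eps_0$,
\[
c\,T\,\eps^{-(d+1-s)/s}\ \le\ \Hc_\eps(u;T)\ \le\ C\,T\,\eps^{-(d+1-s)/s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: the ensemble.}
Fix $L$ so large that Proposition~\ref{prop:cascade} holds and
\begin{equation}\label{eq:Llarge}
\sum_{k>n}a_k^2\le a_n^2/64\qquad\text{for all }n .
\end{equation}
In each time slab $(k,k+1)$, $k\in\Z$, place a copy of the cascade. Let all signs be independent and uniform. The resulting solution, still denoted by $W$, has a deterministic, $1$-periodic, $\beta$-H\"older energy $E$.

Take $V$ from Lemma~\ref{lem:ballast}, and translate it so that it vanishes on the spatial unit cube. Then $\widetilde u=W+V$ is a solution with constant energy. Choose $\lambda\ge1$ so large that the spatial support of $\widetilde u(\lambda t,\lambda x)$ fits in a period cell, and let $u$ be the periodic extension of
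\[
\widetilde u\big(\lambda t+\theta,\ \lambda(x-\xi)\big).
\]
Here $\theta\in[0,1)$ and $\xi\in D$ are uniform, and independent of each other and of the signs. This gives (i)--(iii). The upper bound in (iv) follows from Theorem~\ref{thm:upper} with $\ell$ a small multiple of $\eps^{1/s}$.

\smallskip\noindent\textbf{Step 2: the information to be transmitted.}
Let $\widehat u=G(u(0),Z)$ be $\eps$-accurate. Realize the coupling of $u$ and $Z$ on a probability space that also carries the signs and shifts. We work in the variables of $\widetilde u$, and write $\widehat u$ also for the transformed output.

The observation window contains the slabs $k=1,\dots,n_T$, where $n_T=\lfloor\lambda T\rfloor-1\ge\lambda T/3$. On these slabs and the spatial unit cube,
\begin{equation}\label{eq:acc}
\E\iint|\widehat u-W|^2\le Cn_T\,\eps^2 .
\end{equation}
Fix a generation $n$. Let $Y$ consist of $\theta$, $\xi$, all signs in slab zero, and all signs of generations less than $n$. Then $Y$ determines $u(0)$, and it determines the position and velocity of every box of generation $n$.

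Let $\mathbf b$ be the vector of the signs of the boxes of generation $n$ in slabs $1,\dots,n_T$. It is independent of $Y$. By Proposition~\ref{prop:cascade}(iii), its deterministic length $\mathcal N$ satisfies
\begin{equation}\label{eq:N}
\mathcal N\,\ell_n^d\tau_n\ge n_T/2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: decoding.}
On such a box $Q$ we have $W=v_Q+w_Q+\sum_{k>n}W_k$. The two possible eddies $w_Q^\pm$ have disjoint supports, so
\[
\|w_Q^+-w_Q^-\|_{L^2(Q)}^2=2\bar\eta\,a_n^2\ell_n^d\tau_n .
\]
Let $\widehat b_Q$ be the sign whose eddy is nearer to $\widehat u-v_Q$ in $L^2(Q)$. It is a function of $(Y,Z)$. If $\widehat b_Q\ne b_Q$, then
\[
\Big\|\widehat u-W+\sum_{k>n}W_k\Big\|_{L^2(Q)}^2\ge\tfrac12\bar\eta\,a_n^2\ell_n^d\tau_n .
\]
By orthogonality, $\sum_{k>n}W_k$ has squared $L^2$ norm at most $\bar\eta\sum_{k>n}a_k^2$ in each slab. Sum over the boxes and use \eqref{eq:acc}, \eqref{eq:N} and \eqref{eq:Llarge}. The average probability $\bar p$ of a decoding error then satisfies
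\[
\bar p\le C_3\frac{\eps^2}{a_n^2}+\frac8{a_n^2}\sum_{k>n}a_k^2\le C_3\frac{\eps^2}{a_n^2}+\frac18 .
\]
For small $\eps$, choose the largest $n$ with $C_3\eps^2\le a_n^2/8$. Then $\bar p\le1/4$ and $\ell_n\le C\eps^{1/s}$.

\smallskip\noindent\textbf{Step 4: entropy.}
Let $h_2$ be the binary entropy function. Subadditivity, Fano's inequality for each sign, and concavity give $H(\mathbf b\mid Y,Z)\le\mathcal Nh_2(1/4)$. Since $u(0)$ is a function of $Y$,
\[
H(Z\mid u(0))\ge H(Z\mid Y)\ge H(\mathbf b\mid Y)-H(\mathbf b\mid Y,Z)\ge\big(1-h_2(\tfrac14)\big)\mathcal N .
\]
By \eqref{eq:N}, $\mathcal N\ge cT\ell_n^{-(d+1-s)}\ge cT\eps^{-(d+1-s)/s}$.
\end{proof}

\section{Applications: Kolmogorov scaling, Leray--Hopf ensembles, and latent dimension}\label{sec:app}

\subsection{The $\eps^{-11}$ law}

\begin{corollary}[Optimal rate under a power law]\label{cor:power}
Suppose that an ensemble satisfies $S_p(\ell)\le B\ell^s$ for all $\ell\le1$, where $p>2$ and $0<s\le1$. Then, for $0<\eps\le B$,
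\[
\Hc_\eps(u;T)\le C(d,p,s)\,T\,B^{(d+1)/s}\,\eps^{-(d+1-s)/s}.
\]
For $p=2$ the same bound holds with an additional factor $O(\sqrt{\log(1/\eps)})$ as $\eps\to0$. For $d=3$, $s=1/3$ and any $2<p<3$, the rate $\eps^{-11}$ is attained by a stationary statistical solution of Euler.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\eps/C$ in place of $\eps$ and $\ell=(\eps/(CB))^{1/s}$. The last statement is Theorem~\ref{thm:sharp}.
\end{proof}

The case $p=2$ is the power-law hypothesis of \cite{Arm}, here needed only on average in time. Theorem~\ref{thm:sharp} shows that the exponent is optimal under that hypothesis too, whenever $s<1/2$.

\begin{remark}[Intermittency can only lower the exponent]
In three dimensions, the third-order bound $S_3(\ell)^3\le B^3\ell$ already gives the upper bound $\eps^{-11}$, whatever the higher moments do. If also $S_2(\ell)^2\le C\ell^{\zeta}$ with $2/3<\zeta\le2$, then the exponent is at most $8/\zeta-1<11$.
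\end{remark}

\subsection{An unconditional bound for three-dimensional Navier--Stokes}

\begin{corollary}[Leray--Hopf ensembles]\label{cor:leray}
Let $d=3$ and $\nu>0$. Let $u$ be an ensemble with mean dissipation $\nu\av{|\nabla u|^2}\le\mathcal E$, where $\mathcal E\ge\nu^3$. At the Kolmogorov velocity $u_\nu=(\mathcal E\nu)^{1/4}$,
\[
\frac1T\,\Hc_{Cu_\nu}(u;T)\le C\,\mathcal E^{5/4}\nu^{-11/4}\sqrt{\log(e+M/\nu)},
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
We have $S_2(\ell)\le\ell\sqrt{\mathcal E/\nu}$. Apply Theorem~\ref{thm:upper} at the Kolmogorov length $\ell=(\nu^3/\mathcal E)^{1/4}\le1$ with $\eps=u_\nu$, and note that $u_\nu\ell=\nu$.
\end{proof}

Consider Leray--Hopf solutions with $\|u(t)\|_2\le M$ and $\|f(t)\|_2\le M^2$ on a horizon $T\ge1/M$, where $\mathrm{Re}=M/\nu\ge2$. The energy inequality allows $\mathcal E=2M^3$. The bound is then $C\,\mathrm{Re}^{11/4}\sqrt{\log\mathrm{Re}}$ bits per large-eddy time $1/M$. No smoothness, uniqueness or scaling hypothesis is used.

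\subsection{Generators with Gaussian noise}

\begin{corollary}[Latent dimension]
Let $u$ be the ensemble of Theorem~\ref{thm:sharp}, $T\ge2$ and $0<\eps\le\eps_0/2$. Let $\widehat u=G(u(0),\zeta)$, where $\zeta$ is a standard Gaussian vector in $\R^n$ independent of $u(0)$. Suppose that $G$ is $L_G$-Lipschitz in $\zeta$ for the norm $(T^{-1}\int_0^T\|\cdot\|_2^2\dd t)^{1/2}$, and that $\av{|u-\widehat u|^2}\le\eps^2$ under some coupling. Then
\[
n\log\big(e+L_G\sqrt n/\eps\big)\ge c\,T\,\eps^{-(d+1-s)/s}.
\]
\end{corollary}

\begin{proof}
Round each coordinate of $\zeta$ to a grid of spacing $\eps/(L_G\sqrt n)$. This gives a $2\eps$-accurate solver in the sense of Definition~\ref{def:H}. Each rounded coordinate has entropy at most $C\log(e+L_G\sqrt n/\eps)$. Now apply Theorem~\ref{thm:sharp}(iv).
\end{proof}

\section{Conclusion}

A structure function bounds both the resolution and the randomness that a generative solver needs. For every ensemble of weak solutions, of order one bit per eddy per turnover time suffices, with a factor $\sqrt{\log}$ if only second moments are known. For $s<1/2$, the Euler equations and conservation of total energy permit no smaller rate.

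Three questions remain. We do not know the optimal rate for $s\ge1/2$, or whether the square root of the logarithm is needed at $p=2$. We also do not know whether the rate $\eps^{-11}$ is attained by flows that satisfy the local energy inequality, or by Navier--Stokes flows forced only at large scales.

\end{document}
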